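# A Two-Point Proof of the Excess Risk Bound for Pretrained Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained representation is judged by the predictor that is later fitted on top of it. The paper *Some Practical Concerns and Solutions for Using Pretrained Representation in Industrial Systems* bounds the excess risk of this procedure by two Gaussian complexity terms and a confidence term that does not decrease with the sample size. We give a simpler proof. The first complexity term already bounds the distance between any two representations on the sample, so no uniform deviation bound over representations is needed. What remains follows from an elementary inequality for the maximum of two Gaussian variables, together with Hoeffding's inequality. The result is also stronger: it holds for all representations at once, and the confidence term improves from $\sqrt{\log(1/\delta)}$ to $\sqrt{\log(1/\delta)/(2n)}$.

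## 1 Introduction

Many learning systems are built in two stages. One first learns a representation $\hat h$ from a class $\mathcal H$, then freezes it and fits a predictor from a class $\mathcal F$. It is natural to ask how the resulting risk $R(\hat h)$ compares with the smallest risk $R^*$ that the two classes allow.

The leading theoretical result of Anonymous (Proposition 1), which we call the *source*, answers this question. With probability at least $1-\delta$,

$$R(\hat h)-R^*\lesssim \frac{\mathcal G_n(\mathcal H)}{\sqrt n}+\frac{\mathcal G'_n(\mathcal F)\sup_h\sqrt{\mathbb E\|h(X)\|^2}}{\sqrt n}+\sqrt{\log(1/\delta)}. \tag{1}$$

The complexities are defined in Section 3. The original proof splits the excess risk into four terms. Its central step controls, uniformly over $\mathcal H$, the deviation of the optimized training loss from its mean, using a Gaussian generalization bound and Slepian's lemma.

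We show that ***this step can be removed altogether***. Up to a constant, $\mathcal G_n(\mathcal H)/\sqrt n$ bounds the empirical diameter of $\mathcal H$. Any representation can therefore be compared directly with an optimal one. Our contributions are as follows.

- We prove (1) for every $\delta\in(0,1)$, under the same assumptions and with the same constants on both complexity terms. The only learning or concentration result we quote is Hoeffding's inequality.
- The same proof covers every $h\in\mathcal H$ simultaneously and gives a confidence term of order $n^{-1/2}$.
- We extend the argument to the predictor fitted on the very sample that selected $\hat h$.

## 2 Related Work

The closest earlier result is the learning-to-learn theorem of Maurer et al. (2016). Specialized to a single task, it gives the two complexity terms of (1) with the confidence term $\sqrt{8\log(4/\delta)}$. Their quantity $Q'$ is the $\mathcal G'_n(\mathcal F)$ used here. Xu & Yang (2023, Theorem 1) state a related bound, also with a non-vanishing confidence term. These analyses belong to the framework of Bartlett & Mendelson (2002).

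The simplest earlier route known to us replaces Slepian's lemma by the vector-contraction inequality of Maurer (2016), who treats learning-to-learn as an application. That route still requires a uniform deviation bound for each of $\mathcal H$ and $\mathcal F$, each followed by contraction. Our tools have the same origin. Replacing one summand at a time is the method of Meir & Zhang (2003), and Lemma 1 below is the Gaussian two-point step inside Maurer's extension of it. That Gaussian width controls diameter is also classical (Vershynin, 2018, Section 7.5). Our contribution is to use the diameter to dispense with the empirical process over $\mathcal H$. For $\mathcal F$, we condense the usual symmetrization and contraction into one step.

Another line of work develops chain rules for composite classes (Maurer, 2014; Tripuraneni et al., 2020; Chu & Raginsky, 2023). For instance, Maurer et al. (2016, Theorem 1) obtain the better scaling $\mathcal G_n(\mathcal H)/n$ and a vanishing confidence term for joint empirical risk minimization. That result rests on generic chaining and uses a different complexity of $\mathcal F$, defined through increments.

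## 3 Preliminaries

**Notations.** Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $Z=(X,Y)\sim P$. The class $\mathcal H$ consists of maps $h:\mathcal X\to\mathbb R^d$, and $\mathcal F$ consists of $L$-Lipschitz maps $f:\mathbb R^d\to\mathbb R$. The source makes this Lipschitz assumption in its Appendix B and absorbs $L$ into $\lesssim$. The loss $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. Norms are Euclidean for vectors and Frobenius for matrices. We write $h(\mathbf X)$ for the matrix with rows $h(X_i)$.

The risk and the empirical risk are

$$R(h,f)=\mathbb E\,\ell(f(h(X)),Y),\qquad R_n(h,f)=\frac1n\sum_i\ell(f(h(X_i)),Y_i).$$

Let $f_{h,n}$ minimize $R_n(h,\cdot)$ over $\mathcal F$. The downstream risk of $h$ is

$$R(h)=\mathbb E_{P^n}R(h,f_{h,n}),$$

and $R(\hat h)$ is this function evaluated at $\hat h$. Let $(h^*,f^*)$ minimize $R(h,f)$, with value $R^*$. As in the source, minimizers are taken to exist, and suprema and minimizers to be measurable.

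**Complexities.** Throughout, $\gamma,\gamma_1,\gamma_2,\dots$ are independent standard Gaussian variables or vectors, independent of the data. Define

$$\mathcal G_n(\mathcal H)=\mathbb E_\gamma\sup_{h\in\mathcal H}\sum_i\langle\gamma_i,h(X_i)\rangle,\qquad
\mathcal G'_n(\mathcal F)=\sup_{\mathbf A\in\mathbb R^{n\times d}\setminus\{0\}}\frac{\mathbb E_\gamma\sup_{f\in\mathcal F}\sum_i\gamma_i f([\mathbf A]_i)}{\|\mathbf A\|},$$

and put $B=\sup_h\sqrt{\mathbb E\|h(X)\|^2}$. We take $B$ and $\mathcal G'_n(\mathcal F)$ to be finite, since otherwise (1) asserts nothing. By definition,

$$\mathbb E_\gamma\sup_f\sum_i\gamma_i f([\mathbf A]_i)\le \mathcal G'_n(\mathcal F)\,\|\mathbf A\|. \tag{2}$$

This extends to $\mathbf A=0$ by continuity, because all $f$ are $L$-Lipschitz. Finally, set $c=\sqrt{2\pi}$ and

$$D_n=\frac{cL\,\mathcal G_n(\mathcal H)}{\sqrt n},\qquad K_n=\frac{c\,\mathcal G'_n(\mathcal F)B}{\sqrt n},\qquad \eta_n=\sqrt{\frac{\log(1/\delta)}{2n}}.$$

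Of these three quantities, only $D_n$ is random.

## 4 Main Analysis

### 4.1 The Bound Holds for Every Representation

The source states (1) under two conditions.

**C1:** the two stages share their data, and $\hat h$ is the first component of a minimizer of $R_n(h,f)$.

**C2:** both stages choose their predictor from $\mathcal F$.

It turns out that the way $\hat h$ is chosen does not matter. A representation $h$ loses to the optimum for two reasons: it differs from $h^*$, and its predictor has to be estimated. One inequality handles both.

**Lemma 1 (two-point inequality).** *For $p,q\in\mathbb R$ and $u,v\in\mathbb R^N$,*

$$\frac{p+q}{2}+\|u-v\|\le\mathbb E\max\big\{p+c\langle\gamma,u\rangle,\ q+c\langle\gamma,v\rangle\big\}.$$

Taking $p=q=0$ bounds the distance from $h(\mathbf X)$ to $h^*(\mathbf X)$ by $c\,\mathcal G_n(\mathcal H)$. Taking $N=1$, once for each observation, bounds the cost of estimating the predictor.

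**Lemma 2.** *For each fixed $h\in\mathcal H$,*

$$\mathbb E\sup_{f\in\mathcal F}\{R(h,f)-R_n(h,f)\}\le K_n.$$

Adding the two costs gives the main result.

**Proposition 1.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$R(h)-R^*\le \frac{\sqrt{2\pi}\,L\,\mathcal G_n(\mathcal H)}{\sqrt n}+\frac{\sqrt{2\pi}\,\mathcal G'_n(\mathcal F)\,B}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*In particular, (1) holds under **C1** and **C2**.*

The three proofs are in Appendix B.

The range of $\delta$ deserves attention. Since the loss is at most one, (1) is immediate for $\delta\le 1/e$. That shortcut fails as $\delta\to1$: for a singleton $\mathcal H$, (1) then becomes the estimation bound $R(h)-R^*\lesssim K_n$. Any proof covering the whole range must establish this estimate, which is the role of Lemma 2.

The first term of Proposition 1 is sharp, including its constant. Take $d=1$, $Y=0$ and $\ell(t,y)=\min\{1,|t-y|\}$. Let $\mathcal F$ contain only the identity, and let $\mathcal H$ consist of the constants $0$ and $b\in(0,1]$. Then $L=1$, $K_n=0$ and $\mathcal G_n(\mathcal H)=b\sqrt n/c$. The representation $h\equiv b$ has excess risk exactly $b=D_n$, while $\eta_n\to0$.

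**Takeaway.** The non-vanishing confidence term in (1) comes from the method of proof, so it is not evidence of an obstruction to pretraining. The bound also cannot certify a benefit of pretraining, since the worst representation in $\mathcal H$ satisfies it too.

### 4.2 Reusing the Pretraining Sample

The definition of $R(h)$ averages over the downstream sample while $h$ is held fixed. This is the quantity analyzed in the source's proof. Condition **C1** also suggests a second reading, in which $\hat h$ and $f_{\hat h,n}$ remain tied to one sample. The relevant excess risk is then

$$\mathcal E_n=R(\hat h,f_{\hat h,n})-R^*,$$

or its expectation. Comparing with $h^*$ covers both.

**Proposition 2.** *Under **C1** and **C2**, for every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

$$\mathcal E_n\le 2D_n+K_n+3\eta_n,\qquad\qquad \mathbb E\,\mathcal E_n\le 2D_n+K_n+2\eta_n.$$

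The proof is in Appendix C. It uses McDiarmid's inequality in place of Hoeffding's.

**Takeaway.** Reusing the sample changes only numerical constants. Under either reading, (1) holds with a vanishing confidence term.

## 5 Discussion

The proof of Proposition 1 needs no four-term decomposition, uniform deviation bound over $\mathcal H$, Gaussian comparison theorem, ghost sample, or union bound. The only empirical process left is indexed by $\mathcal F$, and Lemma 2 bounds it from first principles.

**Scope and limitation.** We treat only the excess risk theorem of the source. Its results on training dynamics, downstream interaction and random features are separate. Like (1), our bound does not establish consistency. Lemma 1 and the law of large numbers show that, for every $h$,

$$\liminf_n D_n\ge L\big(\mathbb E\|h(X)-h^*(X)\|^2\big)^{1/2}\quad\text{almost surely}.$$

**A future direction.** By the example in Section 4.1, a smaller first term must use how $\hat h$ is chosen. It would be useful to have an equally elementary proof of the $\mathcal G_n(\mathcal H)/n$ bounds that chain rules provide for empirical risk minimizers.

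## References

Anonymous. Some practical concerns and solutions for using pretrained representation in industrial systems. Manuscript under double-blind review.

Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

Yifeng Chu and Maxim Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474, 2023.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Andreas Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635, 2014.

Andreas Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

Andreas Maurer, Massimiliano Pontil, and Bernardino Romera-Paredes. The benefit of multitask representation learning. *Journal of Machine Learning Research*, 17, 2016. arXiv:1505.06279.

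Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Nilesh Tripuraneni, Michael I. Jordan, and Chi Jin. On the theory of transfer learning: The importance of task diversity. arXiv:2006.11650, 2020.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Da Xu and Bo Yang. Pretrained embeddings for e-commerce machine learning: When it fails and why? In *Companion Proceedings of the ACM Web Conference*, 2023. arXiv:2304.04330.

## A Technical Background

We quote two classical inequalities. The second is used only in Appendix C.

**Hoeffding (1963).** If $W_1,\dots,W_n$ are i.i.d. with values in $[0,1]$, then $\mathbb EW_1\le\frac1n\sum_iW_i+\eta_n$ with probability at least $1-\delta$.

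**McDiarmid (1989).** Suppose a function $T$ of $n$ independent variables changes by at most $b/n$ when any one of them is changed. Then $T\le\mathbb ET+b\eta_n$ with probability at least $1-\delta$.

Every supremum integrated below dominates an integrable variable, obtained by fixing its index. The expectations are therefore well defined in $(-\infty,\infty]$ and may be taken in any order.

## B Proof of the Results in Section 4.1

**Proof of Lemma 1.** The case $u=v$ is immediate. Otherwise, select the first entry of the maximum when $\langle\gamma,u-v\rangle>0$, and the second entry otherwise. Each is selected with probability $1/2$. The positive part of a standard Gaussian has mean $1/c$, so the selected entry has mean

$$\frac{p+q}2+c\,\mathbb E\langle\gamma,v\rangle+c\,\mathbb E\langle\gamma,u-v\rangle_+=\frac{p+q}2+\|u-v\|.$$

The maximum is at least the selected entry. ∎

**Proof of Lemma 2.** Write $\ell_f(Z)=\ell(f(h(X)),Y)$. For any deterministic $a:\mathcal F\to\mathbb R$,

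$$\begin{aligned}
\mathbb E\sup_f\big\{a(f)+\mathbb E\ell_f-\ell_f(Z)\big\}
&\le\sup_f\Big\{\frac{a(f)}2+\mathbb E\ell_f\Big\}+\mathbb E\sup_g\Big\{\frac{a(g)}2-\ell_g(Z)\Big\}\\
&\le\mathbb E\sup_{f,g}\Big\{\frac{a(f)+a(g)}2+\ell_f(Z)-\ell_g(Z)\Big\}\\
&\le\mathbb E\sup_f\big\{a(f)+c\gamma f(h(X))\big\}.
\end{aligned}\tag{3}$$

The first step splits the supremum, and the second uses $\sup\mathbb E\le\mathbb E\sup$. For the third, fix $Z,f,g$, bound $\ell_f(Z)-\ell_g(Z)$ by $|f(h(X))-g(h(X))|$, and apply Lemma 1 with $p=a(f)$ and $q=a(g)$.

Now consider $\mathbb E\sup_f\sum_i(\mathbb E\ell_f-\ell_f(Z_i))$. For $i=1,\dots,n$ in turn, replace the $i$-th summand by $c\gamma_if(h(X_i))$. Conditionally on $(Z_j,\gamma_j)_{j\ne i}$, the other summands form a deterministic function $a(f)$. By (3), no replacement decreases the expectation. Hence

$$n\,\mathbb E\sup_f\{R(h,f)-R_n(h,f)\}\le c\,\mathbb E\sup_f\sum_i\gamma_if(h(X_i))\le c\,\mathcal G'_n(\mathcal F)\,\mathbb E\|h(\mathbf X)\|\le nK_n.$$

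The last two steps use (2) and $\mathbb E\|h(\mathbf X)\|\le(\mathbb E\|h(\mathbf X)\|^2)^{1/2}\le\sqrt n\,B$. ∎

**Proof of Proposition 1.** Put $w_h(x)=\min\{1,\ L\|h(x)-h^*(x)\|\}$. The assumptions on $\ell$ and $\mathcal F$ give

$$|\ell(f(h(x)),y)-\ell(f(h^*(x)),y)|\le w_h(x)\quad\text{for all } f,x,y. \tag{4}$$

Fix $h$. We have $R_n(h,f_{h,n})\le R_n(h,f^*)$, so Lemma 2 and (4) yield

$$R(h)\le \mathbb E R_n(h,f_{h,n})+K_n\le R(h,f^*)+K_n\le R^*+\mathbb Ew_h(X)+K_n. \tag{5}$$

By Cauchy–Schwarz, followed by Lemma 1 with $p=q=0$, $u=h(\mathbf X)$ and $v=h^*(\mathbf X)$,

$$\frac1n\sum_iw_h(X_i)\le\frac L{\sqrt n}\,\|h(\mathbf X)-h^*(\mathbf X)\|\le D_n. \tag{6}$$

Hoeffding's inequality now shows that the event $\{\mathbb Ew_h(X)\le D_n+\eta_n\}$ has probability at least $1-\delta$.

These events are nested, because each compares a deterministic number with the same random variable. Choose a sequence $h_k$ along which $\mathbb Ew_{h_k}(X)$ is nondecreasing and tends to $\sup_h\mathbb Ew_h(X)$. The corresponding events decrease to

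$$\Big\{\sup_h\mathbb Ew_h(X)\le D_n+\eta_n\Big\},$$

which therefore has probability at least $1-\delta$. On this event, (5) gives $R(h)-R^*\le D_n+K_n+\eta_n$ for all $h$. ∎

## C Proof of the Result in Section 4.2

**Proof of Proposition 2.** Write $\hat f=f_{\hat h,n}$, and set

$$V=\sup_h\frac1n\sum_iw_h(X_i),\qquad\Phi=\sup_f\{R(h^*,f)-R_n(h^*,f)\}.$$

Then $V\le D_n$ by (6), $\mathbb E\Phi\le K_n$ by Lemma 2, and $\mathbb Ew_h(X)\le\mathbb EV$ for every fixed $h$. By (4), exchanging any $h$ with $h^*$ changes the risk by at most $\mathbb EV$ and the empirical risk by at most $V$, whatever the predictor. Since $(\hat h,\hat f)$ minimizes $R_n$,

$$\begin{aligned}
R(\hat h,\hat f)&\le R(h^*,\hat f)+\mathbb EV\\
&\le R_n(h^*,\hat f)+\Phi+\mathbb EV\\
&\le R_n(\hat h,\hat f)+V+\Phi+\mathbb EV\\
&\le R_n(h^*,f^*)+V+\Phi+\mathbb EV.
\end{aligned}$$

Thus $\mathcal E_n\le2V+T$, where

$$T=\Phi+\big(R_n(h^*,f^*)-R^*\big)+(\mathbb EV-V).$$

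We have $\mathbb ET\le K_n$. Changing one observation changes each of the three summands of $T$ by at most $1/n$. McDiarmid's inequality gives $T\le K_n+3\eta_n$ with probability at least $1-\delta$, which proves the first claim.

Taking expectations instead gives $\mathbb E\,\mathcal E_n\le2\,\mathbb EV+K_n$. McDiarmid's inequality applied to $-V$ gives $\mathbb EV\le V+\eta_n\le D_n+\eta_n$ with probability at least $1-\delta$, which proves the second claim. ∎
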